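\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cqfd}{\hfill $\Box$}
\renewcommand{\L}{\mathcal{L}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Empirical processes of maps contracting on average:\\ the optimal modulus of continuity of the probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain on a metric space with compact closed balls jumps from $x$ to $T_ix$ with probability $p_i(x)$. The maps $T_i$ contract on average, satisfy a first moment condition, and can bring any two points close together. Let $\omega$ be a modulus of continuity of $x\mapsto(p_i(x))_i$ for the Hellinger distance, and suppose that
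\[
\int_0^{1/2}\frac{\omega(t)}{t\sqrt{|\log t|}}\,dt<\infty .
\]
For classes of functions satisfying an Ossiander-type entropy condition with Lipschitz brackets, we prove that the sequential empirical process converges weakly and obeys a law of the iterated logarithm, from every initial distribution. The condition on $\omega$ is optimal: whenever the integral diverges, weak convergence fails for some system and a single Lipschitz function.
\end{abstract}

\section{Introduction}

Limit theorems for empirical processes are the basis of goodness-of-fit and change-point tests. For Markov chains generated by random iteration, they cannot be read off from the theory of mixing sequences, because the present state may determine the whole past. When the maps contract on average and are selected with place-dependent probabilities, an empirical central limit theorem was proved by Durieu \cite{Dur13}, and a sequential version by Dehling, Durieu and Tusche \cite{DDT14b}. Both results rest on a spectral gap. They require Lipschitz probabilities, polynomial bracketing numbers and a stationary start.

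In this note we relax the three requirements together. A modulus of continuity $|\log t|^{-a}$ with $a>1/2$, in Hellinger distance, is enough for the probabilities, so that even Dini's condition may fail. The bracketing numbers may grow exponentially, subject to an entropy integral, and the initial distribution is arbitrary. We also show that our condition on the modulus cannot be weakened. The model is described in Section \ref{2}, and the estimate that replaces the spectral gap in Section \ref{3}. Section \ref{4} deals with empirical processes and brackets. The results are stated in Section \ref{5} and proved in Section \ref{6}.

\section{Iterated Lipschitz maps}\label{2}

Let $(\X,d)$ be a metric space whose closed balls are compact. Fix $x_0\in\X$ and put $V=1+d(\cdot,x_0)$. We are given finitely or countably many Lipschitz maps $T_i:\X\to\X$, and functions $p_i:\X\to[0,1]$ with sum $1$. They define the Markov operator
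\[
Pf(x)=\sum_i p_i(x)f(T_ix).
\]
For a word $u=(u_1,\dots,u_n)$, write $T_u=T_{u_n}\circ\dots\circ T_{u_1}$ and
$p_u(x)=\prod_{k=1}^n p_{u_k}(T_{(u_1,\dots,u_{k-1})}x)$.
We assume contraction on average: for some $\rho\in(0,1)$ and all $x,y\in\X$,
\begin{equation}\label{ca}
\sum_i p_i(x)\,d(T_ix,T_iy)\le\rho\, d(x,y).
\end{equation}
We also assume that
\begin{equation}\label{mom}
\sup_{x\in\X}\sum_i p_i(x)\,d(T_ix_0,x_0)<\infty,
\end{equation}
and that for all $x,y\in\X$ and $\delta>0$ there are words $u,v$ of equal length with
\begin{equation}\label{prox}
p_u(x)>0,\qquad p_v(y)>0,\qquad d(T_ux,T_vy)<\delta.
\end{equation}
If all the $p_i$ are positive, \eqref{prox} follows from \eqref{ca}.

The regularity of the probabilities is measured by a non-decreasing function $\omega:[0,\infty)\to[0,\sqrt2]$ such that, for all $x,y\in\X$,
\begin{equation}\label{hel}
\sum_i\Big(\sqrt{p_i(x)}-\sqrt{p_i(y)}\Big)^2\le\omega(d(x,y))^2 .
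\end{equation}
Our main assumption is
\begin{equation}\label{reg}
\int_0^{1/2}\frac{\omega(t)}{t\sqrt{|\log t|}}\,dt<\infty .
\end{equation}
Equivalently, the sequence $2^{j/2}\omega(e^{-c2^j})$ is summable for one, and then for every, $c>0$. Square summability of this sequence is the weaker condition
\begin{equation}\label{sq}
\int_0^{1/2}\frac{\omega(t)^2}{t}\,dt<\infty .
\end{equation}
For finitely many $p_i$, bounded away from zero, $\omega$ can be taken of the order of their ordinary modulus of continuity.

For constant $p_i$, an empirical CLT can be found in \cite{WuSha04}. For variable $p_i$, the spectral method yields the CLT \cite{Pei93} and the almost sure invariance principle \cite{Wal07}. Dini-type conditions appear in \cite{BDEG88} (invariant measure), \cite{LagSte05} (CLT for uniform contractions) and \cite{OliSou26} (law of large numbers, with many further references). For chains on a symbolic space, \eqref{sq} is the uniqueness criterion of Johansson and \"Oberg \cite{JohObe03}, see also \cite{JOP12}. Our use of the Hellinger distance is inspired by these two papers. In the same symbolic setting, Gallesco and Takahashi \cite{GalTak} obtained mixing rates, and an invariance principle for a single observable, for certain non-summable variations.

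The assumptions of \cite{Dur13} imply \eqref{ca}--\eqref{prox}. If $\sum_i\Lip(p_i)<\infty$, then \eqref{hel} and \eqref{reg} hold with $\omega(t)=O(\sqrt t)$. That paper asks only for a weighted form of this summability, and for local compactness of $\X$. A remark in Section \ref{6} shows that our main theorem, for the stationary chain, holds under those assumptions too.

\section{Hellinger distance between itineraries}\label{3}

Under $\Pb_\mu$, the point $X_0$ has law $\mu$, the index $\xi_{k+1}$ is drawn with probabilities $p_i(X_k)$, and $X_{k+1}=T_{\xi_{k+1}}X_k$. Let $Q_\mu=Q_\mu^\infty$ be the law of the itinerary $(\xi_k)_{k\ge1}$, and $Q_\mu^N$ the law of its first $N$ terms. Thus $(\xi_{m+k})_{k\ge1}$ has law $Q_{\mu P^m}$. A subscript $x$ stands for the Dirac mass $\delta_x$, and $\mu f$ for $\int f\,d\mu$. Put $X_k^y=T_{(\xi_1,\dots,\xi_k)}y$. By \eqref{ca} and \eqref{mom}, there is a constant $C_0$ such that, for all $k$,
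\begin{equation}\label{drift}
\E_x\, d(X_k,X_k^y)\le\rho^kd(x,y),\qquad P^kV\le\rho^kV+C_0 .
\end{equation}

The Hellinger distance is defined by $h(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It does not increase under Markov kernels, $h^2$ is jointly convex, and $h^2/2\le\sup_A|\mu(A)-\mu'(A)|\le h$.

\begin{lemma}\label{lemH}
Let $\mu,\mu'$ be probability measures, $Z$ a bounded measurable function and $K$ a Markov kernel. Then
\begin{enumerate}
\item $(\mu Z-\mu'Z)^2\le 2h(\mu,\mu')^2(\mu Z^2+\mu'Z^2)$.
\item $h(\mu K,\mu'K)\le 2h(\mu,\mu')\sup_{x,y}h(K(x,\cdot),K(y,\cdot))$.
\item Under \eqref{hel}, $h(Q^N_x,Q^N_y)^2\le10\sum_{0\le k<N}\E_x\,\omega(d(X_k,X_k^y))^2$ for $N\le\infty$.
\end{enumerate}
\end{lemma}
These inequalities are known up to the constants: see \cite{PolWu,OrdPol22} for the second and \cite{Jay09,FHQR24} for the third. We include short proofs. They lead to the following substitute for Peign\'e's spectral decomposition.

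\begin{theorem}\label{mix}
Assume \eqref{ca}--\eqref{hel} and \eqref{sq}. Then
\begin{enumerate}
\item There is a unique $P$-invariant probability measure $\nu$, and $\nu V<\infty$.
\item For every $R\ge1$, $\sup\{h(Q_{\mu P^n},Q_\nu):\mu V\le R\}\to0$ as $n\to\infty$.
\item If \eqref{reg} holds, then $\sum_j\eta(2^j,2^{j+2})<\infty$, where
\[
\eta(m,N)=\sup_{x,y\in B_m}h\big(Q^N_{\delta_xP^m},Q^N_{\delta_yP^m}\big),\qquad B_m=\{V\le\rho^{-m/4}\}.
\]
\end{enumerate}
\end{theorem}

\section{Empirical processes}\label{4}

Let $\F$ be a uniformly bounded class of Borel functions on $\X$. The sequential empirical process is the element $U_n$ of $\ell^\infty(\F\times[0,1])$ given by
\[
U_n(f,t)=\frac{S_{\lfloor nt\rfloor}(f)}{\sqrt n},\qquad S_n(f)=\sum_{k=0}^{n-1}(f(X_k)-\nu f).
\]
Convergence in distribution and outer probabilities $\Pb^*$ are understood as in \cite{VW96}.

Let $\L$ be the space of bounded Lipschitz functions, with the norm $\|f\|_\L=\|f\|_\infty+\Lip(f)$, and let $\|\cdot\|_r$ be the norm of $L^r(\nu)$. Following \cite{DDT14a}, let $\Nb_r(\varepsilon,A)$ be the least number of pairs $l\le u$ in $\L$, with
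\[
\|u-l\|_r\le\varepsilon,\qquad\|l\|_\L\le A,\qquad\|u\|_\L\le A,
\]
such that each $f\in\F$ satisfies $l\le f\le u$ everywhere for one of the pairs. The entropy condition of \cite{Dur13} amounts to
\begin{equation}\label{old}
\Nb_r\big(\varepsilon,\exp(C\varepsilon^{-1/\gamma})\big)=O(\varepsilon^{-c})
\quad\mbox{for some } r\in(1,2),\ \gamma>1,\ c,C>0 .
\end{equation}
The condition of \cite[Corollary 3]{DDT14b} is the same, with H\"older brackets. Exponentially many brackets are allowed for independent data \cite{Oss87}, for absolutely regular sequences \cite{DMR95} and for geometrically strongly mixing sequences \cite{DKMW26}. Our chains need not be strongly mixing.

\section{Main results}\label{5}

\begin{theorem}\label{mainthm}
Assume \eqref{ca}--\eqref{reg}. Suppose that there are non-increasing functions $A,H:(0,1]\to[1,\infty)$ such that $\Nb_2(\varepsilon,A(\varepsilon))\le e^{H(\varepsilon)}$ for all $\varepsilon$, and
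\begin{equation}\label{ent}
\int_0^1\sqrt{H(\varepsilon)\,\log\frac{eA(\varepsilon)}{\varepsilon}}\;d\varepsilon<\infty .
\end{equation}
Then $\Gamma(f,g)=\lim_n n^{-1}\E_\nu(S_n(f)S_n(g))$ exists for all $f,g\in\F$, and the following statements hold for every initial distribution $\mu$.
\begin{enumerate}
\item Under $\Pb_\mu$, $U_n$ converges in distribution in $\ell^\infty(\F\times[0,1])$ to a tight centered Gaussian process $W$ with
$\cov(W(f,s),W(g,t))=\min(s,t)\,\Gamma(f,g)$.
\item If $\mu V<\infty$, then for all $n\ge1$ and $s>0$, with $c>0$ independent of $\mu,n,s$,
\[
\Pb_\mu^*\Big(\sup_{f,t}|U_n(f,t)|>s\Big)\le 3\,\mu V\,e^{-cs^2}.
\]
\item $\Pb_\mu$-almost surely,
\[
\limsup_{n\to\infty}\ \sup_{f\in\F}\frac{|S_n(f)|}{\sqrt{2n\log\log n}}=\sup_{f\in\F}\sqrt{\Gamma(f,f)} .
\]
\end{enumerate}
\end{theorem}

The number $\Gamma(f,g)$ is the Ces\`aro sum of the usual series of covariances.

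Condition \eqref{old} implies \eqref{ent}. Indeed, after truncation at $\pm\sup_\F\|f\|_\infty$, a bracket of size $\varepsilon$ in $L^r(\nu)$ has size $O(\varepsilon^{r/2})$ in $L^2(\nu)$. We can therefore take $H(\varepsilon)=O(\log(e/\varepsilon))$ and $\log A(\varepsilon)=O(\varepsilon^{-2/(r\gamma)})$, and \eqref{ent} holds as soon as $r\gamma>1$. H\"older brackets are covered as well, because \eqref{ca}--\eqref{reg} pass from $d$ to the metric $d^\alpha$, $0<\alpha<1$.

When $A$ is polynomial in $1/\varepsilon$, \eqref{ent} is Ossiander's integral with an extra factor $\sqrt{\log(e/\varepsilon)}$. For example, let $\X$ be compact with upper box dimension less than $2$, and let $\F$ be the unit ball of $\L$. Discretizing the values of $f$ on a net gives \eqref{ent}, with $A$ constant and $H(\varepsilon)=O(\varepsilon^{-s})$ for some $s<2$.

We do not claim that \eqref{ent} is optimal. Condition \eqref{reg} is optimal, even when $\F$ has one element.

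\begin{theorem}\label{sharp}
Let $\omega:[0,\infty)\to[0,\sqrt2]$ be any non-decreasing function for which \eqref{reg} fails. On a Cantor subset of $\R$, there is a system of two affine contractions, with probabilities in $[1/4,3/4]$, that satisfies \eqref{ca}--\eqref{hel} and has a unique invariant probability $\nu$, and for which some $f\in\L$ satisfies
\[
|S_n(f)|/\sqrt n\longrightarrow\infty\quad\mbox{in $\Pb_\nu$-probability}.
\]
\end{theorem}

We finish with the empirical distribution function. Below, $w_F$ is the modulus of continuity of the distribution function $F$ of $\nu$. The condition in \cite{Dur13} is $w_F(\delta)=O(|\log\delta|^{-\gamma})$ with $\gamma>1$.

\begin{theorem}\label{applithm}
Assume \eqref{ca}--\eqref{reg}, with $\X$ the Euclidean space $\R^d$. If, for some $a>3$,
\[
w_F(\delta)=O\big(|\log\delta|^{-1}(\log|\log\delta|)^{-a}\big)\quad\mbox{as }\delta\to0,
\]
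then the conclusions of Theorem \ref{mainthm} hold for $\F=\{1_{(-\infty,t]}:t\in\R^d\}$.
\end{theorem}

\section{Proofs}\label{6}

Unless otherwise stated, $C$ and $c$ are positive constants that depend only on the system and may change from line to line.

\medskip
\noindent{\em Proof of Lemma \ref{lemH}.~}
For the first inequality, write $d\mu-d\mu'=(\sqrt{d\mu}-\sqrt{d\mu'})(\sqrt{d\mu}+\sqrt{d\mu'})$ and apply the Cauchy--Schwarz inequality.

For the second, let $D$ be the supremum, and let $\alpha,\beta$ be densities of $\mu K,\mu'K$. Put $Z=(\alpha-\beta)/(\alpha+\beta)$, with $0/0=0$, and $u=KZ$, $v=KZ^2$. Then
\[
\Delta:=\int\frac{(\alpha-\beta)^2}{\alpha+\beta}=\mu u-\mu'u=\mu v+\mu'v,\qquad \Delta\ge h(\mu K,\mu'K)^2 .
\]
Let $\bar\mu=(\mu+\mu')/2$. Applying the first inequality to $u-\bar\mu u$ and then to $Z$, we get
\[
\Delta^2\le2h(\mu,\mu')^2\iint(u(x)-u(y))^2\,\bar\mu(dx)\bar\mu(dy)\le4h(\mu,\mu')^2D^2\Delta .
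\]

For the third, let $N<\infty$ and work under $\Pb_x$. Put $Z_k=(p_u(y)/p_u(x))^{1/2}$, where $u=(\xi_1,\dots,\xi_k)$. Then $Z_0=1$, $(Z_k^2)$ is a supermartingale, and
\[
\E_x(Z_{k+1}\mid\xi_1,\dots,\xi_k)=Z_k(1-a_k),\qquad 0\le a_k\le\tfrac12\omega(d(X_k,X_k^y))^2 .
\]
Let $s=\sum_{k<N}\E_xa_k$ and $\tau=\inf\{k:Z_k\ge2\}$. We have $\E_xZ_{N\wedge\tau}\ge1-2s$ and $\E_xZ_{N\wedge\tau}^2\le1$, hence $\E_x(Z_{N\wedge\tau}-1)^2\le4s$. Since $z\le2(z-1)^2$ for $z\ge2$, it follows that $\E_x(Z_\tau;\tau\le N)\le8s$. Thus $\E_xZ_N\ge1-10s$, and $h(Q_x^N,Q_y^N)^2=2-2\E_xZ_N\le20s$. The case $N=\infty$ follows by martingale convergence.
\cqfd

\medskip
\noindent{\em Proof of Theorem \ref{mix}.~}
Let $\Omega(\delta)=\sup\{h(Q_x,Q_y):d(x,y)\le\delta\}$. By Lemma \ref{lemH}, \eqref{drift} and Markov's inequality,
\[
\Omega(\delta)^2\le10\sum_{k\ge0}\Big(\omega(\rho^{k/2}\sqrt\delta)^2+2\rho^{k/2}\sqrt\delta\Big).
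\]
By \eqref{sq}, this tends to $0$ with $\delta$.

Run independent copies $(X_k)$ and $(X'_k)$ of the chain from $x$ and $y$, and let $\tau$ be the first time at which $d(X_k,X_k')<\delta$. The $p_i$ and the $T_i$ are continuous, so $\Pb_{x,y}(\tau\le n)$ is lower semicontinuous in $(x,y)$. So is $q(x,y)=\Pb_{x,y}(\tau<\infty)$. By \eqref{prox}, $q$ is positive, hence bounded away from $0$ on compact sets. By \eqref{drift} and Fatou's lemma, $\liminf_k(V(X_k)+V(X_k'))<\infty$, so that $\limsup_kq(X_k,X_k')>0$ almost surely. L\'evy's zero-one law then gives $\tau<\infty$ almost surely. By Dini's theorem for semicontinuous functions, $\Pb_{x,y}(\tau>n)\to0$ uniformly on compact sets.

Let $f:\X\to[0,1]$ be $1$-Lipschitz. If $d(x,y)\le\delta$, comparison with $\E_xf(X_k^y)$ shows that $|P^kf(x)-P^kf(y)|\le\delta+\Omega(\delta)$ for all $k$. For arbitrary $x,y$, the Markov property at time $\tau$ gives
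\[
|P^nf(x)-P^nf(y)|\le\Pb_{x,y}(\tau>n)+\delta+\Omega(\delta).
\]
By Kantorovich duality, the transport distance between $\mu P^n$ and $\mu'P^n$ for the cost $\min(d,1)$ tends to $0$, uniformly over $\mu V,\mu'V\le R$. Since $\Omega(0+)=0$, optimal couplings $\pi_n$ of $\mu P^n$ and $\mu'P^n$ satisfy
\begin{equation}\label{coup}
\int h(Q_z,Q_{z'})^2\,\pi_n(dz,dz')\longrightarrow0\quad\mbox{uniformly over }\mu V,\mu'V\le R .
\end{equation}
The operator $P$ is Feller and $V$ has compact sublevel sets. By \eqref{drift}, the Krylov--Bogolyubov argument gives an invariant probability $\nu$ with $\nu V\le C_0$. The preceding estimate gives $P^nf\to\nu f$ pointwise, whence uniqueness. Statement 2 follows from \eqref{coup} with $\mu'=\nu$, by convexity.

We turn to statement 3. Choose $n_0\ge1$ such that the integral in \eqref{coup} is at most $1/16$ for $n\ge n_0$ and $R=1+C_0$. Let $m$ be a power of $2$ with $4n_0\le m\le N$, and let $x,y\in B_{2m}$. By \eqref{drift}, $P^{m/2}V\le1+C_0$ at $x$ and at $y$. Hence there is a coupling $\pi$ of $\delta_xP^{3m/4}$ and $\delta_yP^{3m/4}$ with $\int h(Q_z,Q_{z'})^2d\pi\le1/16$.

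Draw $(z,z')$ from $\pi$, and then a word $u$ of length $m/4$ with probability $p_u(z)$. The point $Y=T_uz$ has law $\mu_1=\delta_xP^m$. Let $\mu_2$ be the law of $Y'=T_uz'$. If $u$ were drawn with probability $p_u(z')$ instead, $Y'$ would have law $\mu_3=\delta_yP^m$. Therefore
\[
h(\mu_2,\mu_3)\le\tfrac14,\qquad\E\, d(Y,Y')\le C\rho^{m/4},\qquad\mu_iV\le C\quad(i=1,2,3).
\]
Let $K(z,\cdot)=Q^N_{\delta_zP^m}$, which is a marginal of $Q_z^{2N}$. We have to bound $h(\mu_1K,\mu_3K)$. By convexity, the third part of Lemma \ref{lemH}, \eqref{drift} and Markov's inequality,
\[
h(\mu_1K,\mu_2K)^2\le\E\, h(Q_Y^{2N},Q_{Y'}^{2N})^2\le20N\big(\omega(\rho^{m/8})^2+C\rho^{m/8}\big).
\]
Let $K'(z,\cdot)$ be $K(z,\cdot)$ for $z\in B_m$, and $K(x_0,\cdot)$ otherwise. Then $h(\mu_iK,\mu_iK')^2\le2\mu_i(B_m^c)\le C\rho^{m/4}$. The second part of Lemma \ref{lemH} gives $h(\mu_2K',\mu_3K')\le\eta(m,N)/2$. Altogether,
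\[
\eta(2m,N)\le\tfrac12\eta(m,N)+C\sqrt N\big(\omega(\rho^{m/8})+\rho^{m/16}\big).
\]
By \eqref{reg}, the numbers $a_i=2^{i/2}(\omega(\rho^{2^i/8})+\rho^{2^i/16})$ are summable. Iterating the last inequality with $N=2^{j+2}$ fixed, we obtain
\[
\eta(2^j,2^{j+2})\le C2^{-j}+C\sum_{0\le i<j}2^{-(j-i)/2}a_i ,
\]
which is summable in $j$.
\cqfd

\medskip
Theorem \ref{mainthm} requires two more lemmas. Given $0<\sigma\le b$ and $\Lambda\ge1$, say that $f\in\L$ has {\em type} $(\sigma,b,\Lambda)$ if
\[
\|f\|_2\le\sigma,\qquad\|f\|_\infty\le b,\qquad\|f\|_\L\le\sigma e^\Lambda .
\]
We write $\bar f=f-\nu f$, $S_n=S_n(f)$ and $S_n^*=S_n^*(f)=\max_{k\le n}|S_k(f)|$.

\begin{lemma}\label{lemV}
Assume \eqref{ca}--\eqref{reg}.
\begin{enumerate}
\item[(a)] If $f$ has type $(\sigma,b,\Lambda)$, then $\E_\nu S_n^2\le Cn\sigma^2\Lambda$.
\item[(b)] For each $R\ge1$ there is $C_R$ such that, for all such $f$, all $n$, and $V(x)\le R$,
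\[
\Pb_x\big(|S_n|>C_R(\sigma\sqrt{n\Lambda}+b\Lambda)\big)\le1/100 .
\]
\item[(c)] If $\F\subset\L$ is finite and $\mu V<\infty$, then $\Gamma$ exists on $\F\times\F$, and statements 1 and 3 of Theorem \ref{mainthm} hold.
\end{enumerate}
\end{lemma}

\noindent{\em Proof.~}
(a) We use a doubling argument of the kind familiar for $\rho$-mixing sequences and from \cite{PelUte05}. Norms of random variables refer to $\Pb_\nu$. Put $g_n(x)=\E_xS_n$ and $s_n=\|S_n\|_2$. The Markov property gives
\begin{equation}\label{dbl}
s_{2m}^2\le2s_m^2+2s_m\|g_m\|_2,\qquad g_{2m}=g_m+P^mg_m .
\end{equation}
Let $m=2^j\ge2$, $\eta_j=\eta(m/2,2m)$ and $M=\sigma e^\Lambda$. By Theorem \ref{mix}, $\sum_j\eta_j<\infty$. Consider
\[
Y=\sum_{k=m}^{2m-1}\bar f(X_k),\qquad Z=\sum_{k=m}^{2m-1}\bar f\big(T_{(\xi_{m/2+1},\dots,\xi_k)}x_0\big).
\]
By \eqref{drift}, $\|Y-Z\|_1\le CM\rho^{m/2}$. Since $|Y-Z|\le2mM$, we get $\|Y-Z\|_2\le CmM\rho^{m/4}$. Let $u(x)=\E_xZ$. For $x,y\in B_{m/2}$, Lemma \ref{lemH} gives
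\[
(u(x)-u(y))^2\le2\eta_j^2(\E_xZ^2+\E_yZ^2).
\]
Moreover $|u|\le2mM$ and $\nu(B_{m/2}^c)\le C\rho^{m/8}$. Integrating with respect to $\nu\otimes\nu$, we find
$\Var_\nu(u)\le2\eta_j^2\|Z\|_2^2+Cm^2M^2\rho^{m/8}$.
The function $P^mg_m(x)=\E_xY$ is centered and $\|Y\|_2=s_m$, so that
\begin{equation}\label{cond}
\|P^mg_m\|_2\le2\eta_js_m+CmM\rho^{m/16}.
\end{equation}
Let $j_1$ be the first $j\ge1$ with $2^j\ge32\Lambda/|\log\rho|$. Put $t_j=2^{-j/2}s_{2^j}$ and $r_j=2^{-j/2}\|g_{2^j}\|_2$. For $j\le j_1$, both are at most $2^{j/2}\sigma\le C\sigma\sqrt\Lambda$. For $j\ge j_1$, we have $M\le\sigma\rho^{-m/32}$, and \eqref{dbl} and \eqref{cond} give
\begin{equation}\label{rec}
t_{j+1}\le t_j+\frac{r_j}2,\qquad r_{j+1}\le\frac{r_j}{\sqrt2}+\sqrt2\,\eta_jt_j+C\sigma e_j,
\end{equation}
where $e_j=2^{j/2}\rho^{2^j/32}$ is summable. Hence
\[
t_{j+1}+2r_{j+1}\le(1+3\eta_j)(t_j+2r_j)+C\sigma e_j ,
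\]
and $\sup_jt_j\le C\sigma\sqrt\Lambda$. The second inequality in \eqref{rec} then gives $\sum_jr_j<\infty$. The sequences $s_n$ and $\|g_n\|_2$ are subadditive. Expanding $n$ in base $2$, we obtain (a), and also
\begin{equation}\label{mw}
\sum_{n\ge1}n^{-3/2}\|g_n\|_2\le C\sum_jr_j<\infty .
\end{equation}

(b) Put $Z_n^{(m)}=\sum_{m\le k<n}\bar f(T_{(\xi_{m+1},\dots,\xi_k)}x_0)$. Since $\Lip(f)\le be^\Lambda$, \eqref{drift} gives
\begin{equation}\label{tr}
\E_\mu\sup_n|S_n-Z_n^{(m)}|\le2bm+\sum_{k\ge0}\min\big(2b,\,be^\Lambda\rho^k\mu P^mV\big)\le Cb(m+\Lambda+\mu V).
\end{equation}
The sequence $Z^{(m)}$ is a function of $(\xi_{m+k})_{k\ge1}$. By Theorem \ref{mix}, we can choose $m$, depending only on $R$, so that its laws under $\Pb_x$ and $\Pb_\nu$ differ by at most $1/200$ on every event, whenever $V(x)\le R$. Using \eqref{tr} for $\delta_x$ and for $\nu$, we get
\[
\Pb_x(|S_n|>3t)\le\Pb_\nu(|S_n|>t)+\frac1{200}+\frac{Cb(m+\Lambda+R)}{t}.
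\]
Now (b) follows from (a) and Chebyshev's inequality.

(c) Every $f\in\L$ has some type, and so satisfies \eqref{mw}. The stationary chain is ergodic, since $\nu$ is unique. For a centered square integrable function of an ergodic stationary Markov chain, \eqref{mw} has three known consequences. First, $S_n$ differs by $o(\sqrt n)$ in $L^2$ from a martingale with stationary ergodic square integrable increments \cite{MaxWoo00}. Second, Donsker's invariance principle holds \cite{PelUte05}. Third, $\limsup_n|S_n|/\sqrt{2n\log\log n}=\lim_ns_n/\sqrt n$ almost surely \cite{Cun17}.

The first fact gives the existence of $\Gamma$ and, by the martingale CLT, the convergence of the finite-dimensional distributions of $U_n$. The second gives tightness, and the third gives statement 3. This settles the case $\mu=\nu$. By \eqref{tr}, statements 1 and 3 are unchanged if $S_n$ is replaced by $Z_n^{(m)}$ with $m$ fixed, under $\Pb_\nu$ as well as under $\Pb_\mu$. Since $Q_{\mu P^m}\to Q_\nu$ in total variation, they pass from $\Pb_\nu$ to $\Pb_\mu$.
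\cqfd

\medskip
The next lemma turns (b) into a Bernstein inequality. The proof combines Ottaviani's argument with a stopping argument of John--Nirenberg type.

\begin{lemma}\label{lemB}
Assume \eqref{ca}--\eqref{reg}. If $f$ has type $(\sigma,b,\Lambda)$ and $0<\lambda\le c/(b\Lambda)$, then for all $x$ and $n$,
\[
\E_x\exp(\lambda S_n^*)\le CV(x)\exp(Cn\lambda^2\sigma^2\Lambda).
\]
\end{lemma}

\noindent{\em Proof.~}
Replacing $b$ by $\max(\sigma,\|f\|_\infty)$, we may suppose that $b\le\sigma e^\Lambda$. Put $v=\sqrt V$. By \eqref{drift} and Jensen's inequality, there are $a>0$ and $R\ge1$ such that $Pv\le e^{-a}v$ outside $B=\{V\le R\}$. Let $\zeta_k=\inf\{i\ge0:X_{k+i}\in B\}$ and $\zeta=\zeta_0$. The sequence $e^{a(j\wedge\zeta)}v(X_{j\wedge\zeta})$ is a supermartingale, so
\begin{equation}\label{hit}
\E_x\big(e^{a(j\wedge\zeta)}v(X_{j\wedge\zeta})\big)\le v(x),\qquad\E_xe^{a\zeta}\le v(x).
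\end{equation}

Fix $m\ge1$, put $K=\sigma\sqrt{m\Lambda}+b\Lambda$, and suppose that $\lambda K\le c_0$, where $c_0\le a/4$ is chosen below. Let $x\in B$ and
\[
\tau=\inf\{k:X_k\in B,\ |S_k|>2C_RK\}.
\]
Given the past at time $\tau\le m$, Lemma \ref{lemV}(b) shows that $|S_m-S_\tau|\le C_RK$ with probability at least $99/100$. In that case $|S_m|>C_RK$. A second use of (b) gives $\Pb_x(\tau\le m)\le1/99$.

Let $G=1+\max_{1\le k\le m}\zeta_k$. For $1\le k\le\tau\wedge m$, the last time $i<k$ with $X_i\in B$ satisfies $|S_i|\le2C_RK$ and $k-i\le G$. Thus
\[
S^*_{\tau\wedge m}\le2C_RK+2bG .
\]
By \eqref{hit} and \eqref{drift}, $\E_xe^{aG}\le C_1m$ for a constant $C_1\ge1$. Furthermore,
\[
\log m=2\log(b/\sigma)+2\log(\sigma\sqrt m/b)\le2\Lambda+2\sigma\sqrt m/b,
\]
so that $b\log(C_1m)\le CK$. As $4\lambda b\le a$, Jensen's inequality gives
\begin{equation}\label{four}
\E_x\exp(2\lambda S^*_{\tau\wedge m})\le e^{4C_R\lambda K}(C_1m)^{4\lambda b/a}\le e^{Cc_0}\le4,
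\end{equation}
provided that $c_0$ is small enough, depending only on the system.

Let $M=\sup_{x\in B}\max_{j\le m}\E_x(e^{\lambda S_j^*}v(X_j))$, which is finite and at least $1$. For $x\in B$ and $j\le m$, the strong Markov property, the Cauchy--Schwarz inequality and \eqref{four} yield
\begin{align*}
\E_x\big(e^{\lambda S_j^*}v(X_j)\big)&\le M\,\E_x\big(e^{\lambda S_\tau^*};\tau\le j\big)+\E_x\big(e^{\lambda S_j^*}v(X_j);\tau>j\big)\\
&\le\frac{2M}{\sqrt{99}}+2\sqrt{R+C_0}.
\end{align*}
Hence $M\le M_0:=4\sqrt{R+C_0}$. For arbitrary $x$ and $j\le m$, stopping at $j\wedge\zeta$ and using \eqref{hit} gives
\[
\E_x\big(e^{\lambda S_j^*}v(X_j)\big)\le M_0\,\E_x\big(e^{2\lambda b(j\wedge\zeta)}v(X_{j\wedge\zeta})\big)\le M_0v(x).
\]
Iterating over blocks of length $m$, we obtain $\E_xe^{\lambda S_n^*}\le M_0^{1+n/m}v(x)$.

Finally, let $\lambda\le c_0/(2b\Lambda)$. The number $y=c_0^2/(4\lambda^2\sigma^2\Lambda)$ is at least $1$, because $\sigma\le b$. The choice $m=\lfloor y\rfloor\ge y/2$ satisfies $\lambda K\le c_0$ and proves the lemma.
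\cqfd

\medskip
\noindent{\em Proof of Theorem \ref{mainthm}.~}
We may suppose that $\mu V<\infty$, since every $\mu$ is a limit in total variation of measures with bounded support.

Let $\G$ be a set of at most $e^{H'}$ functions of type $(\sigma,b,\Lambda)$, with $H'\ge1$. By Lemma \ref{lemB} and a union bound, $\lambda\max_{g\in\G}S_n^*(g)$ exceeds $H'+Cn\lambda^2\sigma^2\Lambda+s$ with probability at most $C\mu V e^{-s}$. For $p\ge1$, the $L^p$-norm of the maximum is therefore at most $C(\mu V)^{1/p}(pH'/\lambda+n\lambda\sigma^2\Lambda)$. Taking for $\lambda$ the smaller of $c/(b\Lambda)$ and $(pH'/(n\sigma^2\Lambda))^{1/2}$, we get
\begin{equation}\label{max}
\Big\|\max_{g\in\G}S_n^*(g)\Big\|_{L^p(\Pb_\mu)}\le C(\mu V)^{1/p}\Big(\sigma\sqrt{npH'\Lambda}+bpH'\Lambda\Big).
\end{equation}

We now use a variant of Ossiander's chaining with truncation \cite{Oss87}, arranged so that each link is Lipschitz and involves only two consecutive levels. For $j\ge0$, put
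\[
\varepsilon_j=2^{-j},\quad A_j=A(\varepsilon_j),\quad H_j=H(\varepsilon_j),\quad\Lambda_j=\log\frac{eA_j}{\varepsilon_j},\quad\kappa_j=\sqrt{H_j\Lambda_j}.
\]
The sequence $\kappa_j$ increases to infinity. By \eqref{ent}, $\Sigma_q=\sum_{j\ge q}\varepsilon_j\kappa_j$ is finite and tends to $0$. At each level $j$, fix a cover of $\F$ by at most $e^{H_j}$ brackets as in the definition of $\Nb_2(\varepsilon_j,A_j)$. Assign to each $f\in\F$ one of them, $[l_j,u_j]=[l_j(f),u_j(f)]$, that contains it.

Fix $q$, and let $b_j=\varepsilon_j\sqrt{n/p}/\kappa_{j+1}$, a decreasing sequence. Let $J$ be the largest index with $\kappa_J\le\sqrt{n/p}$. There is $n_q\ge1$ such that $J>q$ and $b_q\ge2A_q$ whenever $n/p\ge n_q$, which we assume. Define
\begin{align*}
f_j&=\min(f-l_j,\,b_j),&\varphi_j&=\max\big(-b_j,\min(l_{j+1}-l_j,\,b_j)\big),\\
D_j&=(u_j-l_j)+(u_{j+1}-l_{j+1}),&\psi_j&=3\min\big(b_j,(D_j-b_{j+1})_+\big).
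\end{align*}
Then $f_q=f-l_q$. The functions $f-l_j$, $f-l_{j+1}$ and $l_{j+1}-l_j$ are at most $D_j$ in absolute value. So they differ from their truncations $f_j$, $f_{j+1}$ and $\varphi_j$ by at most $(D_j-b_{j+1})_+$. Since also $|f_j-f_{j+1}|\le b_j$ and $|\varphi_j|\le b_j$, we have
\[
|f_j-f_{j+1}-\varphi_j|\le\psi_j .
\]
Summing over $j$ and using $0\le f_J\le b_J$, we obtain
\begin{equation}\label{chain}
S_n^*(f-l_q)\le\sum_{j=q}^{J-1}\big(S_n^*(\varphi_j)+S_n^*(\psi_j)+2n\,\nu\psi_j\big)+nb_J .
\end{equation}
The inequality $(D-b)_+\le D^2/(4b)$, the bound $\|D_j\|_2\le2\varepsilon_j$ and the definition of $J$ give
\[
n\,\nu\psi_j\le\frac{3n\varepsilon_j^2}{b_{j+1}}=6\sqrt{np}\,\varepsilon_j\kappa_{j+2},\qquad nb_J\le\sqrt{np}\,\varepsilon_J\kappa_{J+1}.
\]
For $j<J$ we have $b_j\ge\varepsilon_j$. Both $\varphi_j$ and $\psi_j$ have $\L$-norm at most $12A_{j+1}$, so they have type $(6\varepsilon_j,6b_j,\Lambda_{j+1})$. As $f$ varies, each of them ranges over at most $e^{2H_{j+1}}$ functions. For these families, the right-hand side of \eqref{max} is at most $C(\mu V)^{1/p}\sqrt{np}\,\varepsilon_j\kappa_{j+1}$. By \eqref{chain}, there is therefore a measurable random variable $Y$ such that
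\begin{equation}\label{key}
\sup_{f\in\F}S_n^*(f-l_q(f))\le Y,\qquad\|Y\|_{L^p(\Pb_\mu)}\le C(\mu V)^{1/p}\sqrt{np}\;\Sigma_q .
\end{equation}

Next, apply Lemma \ref{lemV}(a) to $l_{j+1}-l_j$, with $\sigma=2\varepsilon_j$ and $\Lambda=\Lambda_{j+1}$. Since $l_j\to f$ in $L^2(\nu)$,
\[
\sup_{f\in\F}\,\sup_n\,n^{-1/2}\|S_n(f-l_q(f))\|_{L^2(\Pb_\nu)}\le C\Sigma_q .
\]
With Lemma \ref{lemV}(c), this shows that $\Gamma(f,g)$ exists and is the limit of $\Gamma(l_q(f),l_q(g))$ as $q\to\infty$, uniformly in $f,g\in\F$.

For fixed $q$, the process $(f,t)\mapsto U_n(l_q(f),t)$ converges in distribution to a tight Gaussian process, by Lemma \ref{lemV}(c). By \eqref{key} with $p=1$, its uniform distance to $U_n$ has outer expectation at most $C\mu V\,\Sigma_q$ for large $n$. Letting $q\to\infty$, we see that $U_n$ is asymptotically tight and that its finite-dimensional distributions converge to the stated Gaussian laws. This proves statement 1, by \cite[Theorems 1.5.4 and 1.5.6]{VW96}.

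For statement 2, combine \eqref{key} for $q=0$ with \eqref{max} for the functions $l_0(f)$, which have type $(A_0,A_0,1)$. We find that $\sup_fS_n^*(f)$ has a measurable majorant of $L^p$-norm at most $C'(\mu V)^{1/p}\sqrt{np}$, where $C'$ may also depend on $A$ and $H$. The restriction $n/p\ge n_0$ can be dropped, since $S_n^*(f)\le2A_0n$. Apply Markov's inequality with $p=(s/(eC'))^2$ to get the bound $\mu V e^{-p}$. If this $p$ is less than $1$, then $3e^{-p}>1$ and there is nothing to prove.

For statement 3, apply \eqref{key} with $n=2^k$ and $p=2\log k$, for large $k$. It gives $\Pb_\mu(Y>eC\sqrt{np}\,\Sigma_q)\le\mu V\,k^{-2}$. By the Borel--Cantelli lemma and the monotonicity of $S_n^*$ in $n$,
\[
\limsup_n\ \sup_{f\in\F}\frac{|S_n(f-l_q(f))|}{\sqrt{2n\log\log n}}\le C\Sigma_q\quad\mbox{almost surely}.
\]
It remains to apply Lemma \ref{lemV}(c) to $\{l_q(f):f\in\F\}$ and to let $q\to\infty$.
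\cqfd

\medskip
\noindent{\em Remark.~}
The last two proofs use only \eqref{drift}, $\nu V<\infty$ and the conclusions of Lemma \ref{lemV}. Under the assumptions of \cite{Dur13}, \eqref{drift} holds, and Peign\'e's theorem (\cite{Pei93}, as stated in \cite[Theorem 1]{Dur13}) gives an invariant probability $\nu$ with $\nu V<\infty$ and
\[
|P^kf(x)-\nu f|\le C\theta^k\|f\|_\L V(x)^{1/4}\qquad(f\in\L)
\]
for some $\theta\in(0,1)$. Let $f$ have type $(\sigma,b,\Lambda)$, and put $k_0=\lceil2\Lambda/|\log\theta|\rceil$. Applying this bound to $\bar f^2$ and to $f$, we get
\[
|\E_x(\bar f(X_i)\bar f(X_j))|\le C\sigma^2V(x)\min(1,\theta^{j-i-k_0})\qquad(k_0\le i\le j).
\]
Hence $\E_x(S_{n+k_0}-S_{k_0})^2\le Cn\sigma^2\Lambda V(x)$. This gives (a) by integration, and (b) because $S^*_{k_0}\le2bk_0$. The stationary chain is ergodic and $\|g_n\|_2$ is bounded, so \eqref{mw} holds and (c) follows for $\mu=\nu$. Thus Theorem \ref{mainthm} with $\mu=\nu$ also holds under the assumptions of \cite{Dur13}.

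\medskip
\noindent{\em Proof of Theorem \ref{sharp}.~}
We use a mixture of majority rules, in the manner of Bramson and Kalikow \cite{BraKal93}. Put $u_k=\min(\omega(3^{-k}),k^{-1/2})$. Then $\sum_ku_k/\sqrt k=\infty$. If $u_k=\omega(3^{-k})$ for all large $k$, this is the failure of \eqref{reg}. Otherwise $u_m=m^{-1/2}$ for infinitely many $m$, and for these $m$ we have $\sum_{m/2<k\le m}u_k/\sqrt k\ge1/2$. Let
\[
v_k=\frac{u_k}{2\big(1+\sum_{i\le k}u_i/\sqrt i\big)},\qquad w_k=v_k-v_{k+1}.
\]
The sequence $v_k$ decreases to $0$, and $v_1\le1/2$. The Abel--Dini theorem and the inequality $u_k^2\le u_k/\sqrt k$ give $\sum_kv_k/\sqrt k=\infty$ and $\sum_kv_k^2<\infty$. In particular,
\begin{equation}\label{div}
\sum_mw_m\sqrt m\ge\frac12\sum_mw_m\sum_{k\le m}\frac1{\sqrt k}=\frac12\sum_k\frac{v_k}{\sqrt k}=\infty .
\end{equation}

Let $\X$ be the set of numbers $x=2\sum_{k\ge1}e_k(x)3^{-k}$ with digits $e_k(x)=\pm1$. With $\sgn0=0$, define
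\[
T_{\pm1}x=\frac{x\pm2}3,\qquad p_{\pm1}=\frac{1\pm g}2,\qquad g=\sum_{m\ge1}w_m\sgn(e_1+\dots+e_m).
\]
The map $T_{\pm1}$ inserts $\pm1$ as the first digit. We have $|g|\le1/2$, and \eqref{ca}--\eqref{prox} are clear. If the digits of $x$ and $y$ first differ at place $k$, then $|x-y|\ge3^{-k}$ and $|g(x)-g(y)|\le2v_k$. The left-hand side of \eqref{hel} is then at most $2v_k^2\le\omega(3^{-k})^2$, so \eqref{hel} holds. It also holds for the modulus equal to $\sqrt2\,v_k$ on $[3^{-k},3^{1-k})$ and to $\sqrt2\,v_1$ on $[1,\infty)$, which satisfies \eqref{sq}. So statements 1 and 2 of Theorem \ref{mix} apply.

Take $f=e_1\in\L$ and work under $\Pb_\nu$. Setting $\xi_{1-k}=e_k(X_0)$ for $k\ge1$ extends the itinerary to a stationary two-sided sequence, with $e_j(X_k)=\xi_{k+1-j}$. This sequence is centered, by symmetry and the uniqueness of $\nu$, and $S_n=\xi_0+\dots+\xi_{n-1}$. It is $\varphi$-mixing by statement 2, since $V$ is bounded.

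It is also associated: non-decreasing functions of finitely many terms have non-negative covariance. Indeed, $g$ is non-decreasing in the digits. Under $\Pb_x$, the $\xi_k$ can therefore be generated as non-decreasing functions of independent uniform variables, and Harris' inequality applies. The property passes to the limit $Q_{\delta_xP^n}\to Q_\nu$.

For $k\ge1$,
\[
\E_\nu(\xi_0\xi_k)=\E_\nu\big(\xi_0\,g(X_{k-1})\big)=\sum_mw_m\,\E_\nu\big(\xi_0\sgn(\xi_{k-m}+\dots+\xi_{k-1})\big),
\]
and every term is non-negative. Sum over $k$, keeping only the terms with $k\le m$. For fixed $m$, the variable $\xi_0$ then occupies each position of the window once. By stationarity,
\[
\chi:=1+2\sum_{k\ge1}\E_\nu(\xi_0\xi_k)\ge\sum_mw_m\,\E_\nu|S_m| .
\]
Newman's theorem \cite{New80} states that a centered stationary associated sequence with $\chi<\infty$ satisfies $S_m/\sqrt m\to\mathcal N(0,\chi)$ in distribution. If $\chi$ were finite, we would thus have $\liminf_m\E_\nu|S_m|/\sqrt m>0$, and the last display would contradict \eqref{div}. So $\chi=\infty$, and $\Var(S_n)/n\to\infty$.

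By Ibragimov's theorem \cite[Theorem 18.5.1]{IbrLin71}, a bounded centered stationary $\varphi$-mixing sequence with $\Var(S_n)\to\infty$ satisfies $S_n/\sqrt{\Var(S_n)}\to\mathcal N(0,1)$ in distribution. Hence $|S_n|/\sqrt n\to\infty$ in probability.
\cqfd

\medskip
\noindent{\em Proof of Theorem \ref{applithm}.~}
We use quantile grids, as in \cite{DDT14a}. The marginal distribution functions of $\nu$ have modulus of continuity at most $w_F$. Put
\[
\delta=\delta(\varepsilon)=\exp\big(-C'\varepsilon^{-2}(a+|\log\varepsilon|)^{-a}\big),
\]
a non-decreasing function of $\varepsilon\in(0,1]$. If $C'$ is large enough, then $w_F(\delta)\le\varepsilon^2/(3d)$ for all $\varepsilon$. Divide each axis into $M=\lceil3d/\varepsilon^2\rceil$ intervals of marginal mass $1/M$. Let $\phi(y)=\min(1,(1-y)_+)$, extended by continuity to $\pm\infty$. To a cell of the grid with extreme corners $s\le s'$, associate
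\[
l(x)=\prod_{i=1}^d\phi\Big(1+\frac{x_i-s_i}\delta\Big),\qquad u(x)=\prod_{i=1}^d\phi\Big(\frac{x_i-s_i'}\delta\Big).
\]
For $t$ in this cell, $l\le1_{(-\infty,t]}\le u$. Moreover $\|u-l\|_2^2\le d(1/M+2w_F(\delta))\le\varepsilon^2$, and both functions have $\L$-norm at most $1+d/\delta$. We can thus take $A(\varepsilon)=1+d/\delta$ and $H(\varepsilon)=1+d\log M$. The integrand in \eqref{ent} is then $O(\varepsilon^{-1}(1+|\log\varepsilon|)^{(1-a)/2})$, which is integrable because $a>3$.
\cqfd

\end{document}
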